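# Feature screening for ultrahigh dimensional binary data with unknown tree or clique dependence

Claude

*Autonomous unpublished manuscript*

Mutual information screening is justified when binary features are independent given the class, but it can fail completely when they form a tree. We allow the features to follow an arbitrary graphical model on an unknown graph of bounded treewidth. No condition is placed on cell probabilities, interaction strengths, degrees or collinearity. When $s$ of the $p$ features are relevant, a deterministic polynomial-time procedure selects $O(s)$ features without knowing $s$. It estimates the posterior class probabilities with Kullback–Leibler error $s\log p/n$, up to a power of $\log n$. Up to that factor, this rate cannot be improved even for independent features with unlimited computation. As an intermediate result, we construct one tractable model whose marginal on every set of $k$ features has error $k\log^2p/n$, again up to a power of $\log n$.

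AMS 2000 subject classifications: Primary 62H30; secondary 62F07.

Keywords and phrases: Conditional mutual information, Feature screening, Graphical model, Minimax rate, Treewidth.

## 1. INTRODUCTION

In document classification, the number $p$ of words can far exceed the sample size $n$, and only a few words may be needed to predict the class. A standard remedy is to rank the features by a marginal statistic, as in [11] for continuous predictors and [13] for categorical ones. For binary data, Guan, Shan and Guo [12] showed that ranking by mutual information exactly solves the $L_0$-penalized likelihood problem of the naive Bayes model. They proved screening consistency for $\log p=o(n)$, with all probabilities bounded away from 0 and 1. They left two problems open: screening for interactions, and screening when the features have a tree or clique structure that must itself be learned.

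Dependence changes the problem in three ways. First, a relevant feature can be marginally independent of the class, while an irrelevant one can be strongly associated with it. Second, the dependence cannot simply be estimated in advance, because learning even a tree distribution requires $n$ to grow at least linearly in $p$ [1, 10]. Third, rare and nearly duplicate features make the graph unrecoverable and violate the conditions used to analyze $L_1$ methods [20]. Best subset selection avoids these difficulties, but it examines about $p^s$ subsets when $s$ features are relevant.

In this article we solve both problems of [12] for every dependence graph of bounded treewidth. This class contains forests, disjoint cliques of bounded size, and junction trees of such cliques. Arbitrary interactions within cliques are allowed. We show that the unknown dependence costs at most a power of $\log n$ in statistical accuracy, and that the exponent of the running time need not depend on $s$.

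The procedure does not try to recover the graph. It splits the features into clusters, each nearly independent of the others given the class and a few boundary features. It then reweights the features until every cluster can be screened off from the class. Only the features needed for this screening are kept.

Section 2 gives the model, the procedure and the theorems. Section 3 compares them with earlier work and gives examples. Section 4 concludes. The proofs are in the Appendices.

## 2. METHODOLOGY

### 2.1 Model and notations

We observe $n$ independent copies of $(Y,X)$ with law $P$, where $Y\in\{1,\dots,K\}$, $X\in\{0,1\}^p$ and $K,p\ge2$. Put $V=\{1,\dots,p\}$.

A *tree decomposition* of a graph $G$ on $V$ is a tree whose nodes carry subsets of $V$, called bags. Every vertex and edge must lie in some bag, and the bags containing any given vertex must form a subtree. The graph has *treewidth* at most $w$ if it has such a decomposition with bags of size at most $b=w+1$. Empty graphs have treewidth 0, and forests have treewidth at most 1.

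**Structural Assumption.** There are a graph $G$ on $V$ of treewidth at most $w$ and a set $S\subseteq V$ with the following property. The law $P$ is globally Markov with respect to the graph $G^+$ obtained from $G$ by joining a new vertex $Y$ to every element of $S$. That is, separation in $G^+$ implies conditional independence.

For positive $P$, this says exactly that each class-conditional law is Markov with respect to $G$ and that $P(Y\mid X)$ depends only on $X_S$. Zero probabilities are also allowed. Naive Bayes is the case $w=0$. We write $s=\max(1,|S|)$. The numbers $K$ and $w$ are fixed and known, whereas $G$, $S$ and $s$ are unknown. Positive constants $c,C$ depend only on $K$ and $w$.

Let $P_{Y,T}$ be the law of $(Y,X_T)$, and let $\hat P$ be the empirical law. Write $I$ and $\hat I$ for conditional mutual information under $P$ and $\hat P$, and $H$ for entropy under $P$. Inside these symbols, a set of indices stands for the corresponding features. The Hellinger distance is defined by $h^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, so that $h^2(P,Q)\le \mathrm{KL}(P\|Q)$. Put
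$$q=8b+K^2b\,2^{6b},\qquad \varepsilon=\frac{K2^q\log(n+1)+q\log(p+1)+\log(np)}{n}.$$
Thus $\varepsilon$ is of order $\log(np)/n$. We suppose that $\varepsilon\le1/e$.

On an alphabet of size $d$, the method of types [8] gives $\Pr\{\mathrm{KL}(\hat P\|P)>x\}\le(n+1)^de^{-nx}$. By a union bound, the event
$$\mathcal E=\big\{\mathrm{KL}(\hat P_{Y,T}\|P_{Y,T})\le\varepsilon\ \text{ for all } |T|\le q\big\}$$
has probability at least $1-1/(np)$. All our upper bounds hold deterministically on $\mathcal E$, so the same data may be reused at every step.

### 2.2 Recursive splitting of the features

Fix $Z\subseteq V$ with $|Z|\le b$. Call $J\subseteq V\setminus Z$ *linked* if $2\le|J|\le2b$ and
$$\hat I(J_1;J_2\mid Z,Y)>\varepsilon$$
for every partition of $J$ into two nonempty sets $J_1,J_2$. The *blocks* of $Z$ are the connected components of the hypergraph of linked sets on $V\setminus Z$. This construction is due to Chechetka and Guestrin [6].

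Let $\mu$ be a nonzero system of nonnegative weights on $V$, and let $m\ge2$. We build a binary tree $\mathcal D(\mu,m)$ of *clusters* $(A,B)$, where $A$ is a set of features and $B$ is its *boundary*. The root is $(V,\emptyset)$, at depth 0. A cluster is a leaf if $\mu(A)\le\mu(V)/m$. Otherwise it is split as follows.

1. Put $\nu(T)=\mu(T\cap A)$ at even depths, and $\nu(T)=|T\cap B|$ at odd depths.
2. Find $Z\subseteq V$ with $|Z|\le b$ whose blocks all have $\nu$-weight at most $\nu(V)/2$. Abort if there is none, which does not happen on $\mathcal E$.
3. Add blocks to a set $L$ in decreasing order of weight, until $\nu(L)\ge\nu(V)/3$ or none remain. Put $R=V\setminus(Z\cup L)$. Both $L$ and $R$ have weight at most $2\nu(V)/3$.
4. Create the children $(A\cap L,\,(B\cap L)\cup Z)$ and $(A\cap R,\,(B\cap R)\cup Z)$.

Balancing the boundary follows Robertson and Seymour [21]. The important point here is that $Z$ may contain features outside $A\cup B$. Earlier splits need not agree with $G$, so a cluster need not contain a good separator of its own. Borrowing one from elsewhere lets us use the same threshold $\varepsilon$ at every depth.

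### 2.3 Fitting a model to a set of features

Let $\tilde P_{Y,T}$ be the mixture of $\hat P_{Y,T}$ and the uniform law, with weights $1-\varepsilon$ and $\varepsilon$. For a nonempty set $U\subseteq V$, build $\mathcal D(\mu,2|U|)$ with $\mu$ the counting measure on $U$. No leaf contains an element of $U$.

Define a law $\hat Q^U$ for $(Y,X_U)$ by the following sampling scheme. First draw $Y$ from $\tilde P_Y$. Each split cluster $(A,B)$ receives values on $B$ from its parent. It draws values on $Z\setminus B$ from $\tilde P_{Y,B\cup Z}$, conditionally on $Y$ and the received values, and passes the boundary values to its children.

Every $j\in U$ belongs to $A\cap Z$ for exactly one cluster, and the value drawn there is the output $X_j$. All other feature values are auxiliary. In particular, a borrowed feature is represented by a latent copy of itself. For $U=\emptyset$, put $\hat Q^U=\tilde P_Y$.

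**Theorem 1.** *Under the structural assumption and on $\mathcal E$, for all nonempty $T\subseteq U\subseteq V$,*
$$\mathrm{KL}\big(P_{Y,T}\,\|\,\hat Q^U_{Y,T}\big)\le C\,|T|\log(2|U|)\;\varepsilon\log(1/\varepsilon).$$
*Any marginal probability of $\hat Q^U$ can be evaluated in $O(|U|)$ arithmetic operations.*

Theorem 1 needs no sparsity, since $S=V$ is allowed. With $U=V$, one fitted model is accurate on all sets of up to nearly $n/\log^2p$ features.

### 2.4 Feature screening by reweighting

We now test whether a leaf $(A,B)$ can be discarded. Conditioning on $B$ alone is not enough. A feature outside $A$ may almost determine $Y$, and dependence on that feature is then invisible given $Y$. We therefore enlarge the boundary.

For a value $z$ of $X_B$, classes $k<l$ and a set $M$, define the overlap
$$\omega_{zkl}(M)=\sum_{x}\min_{y\in\{k,l\}}P(Y=y,\,X_B=z,\,X_M=x).$$
Let $\hat M_{zkl}$ minimize its empirical version over all $M\subseteq V\setminus A$ with $|M|\le2b$, and put
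$$N_A=B\cup\bigcup_{z,\ k<l}\hat M_{zkl}.$$
Call the leaf *screened* if
$$\hat I(J\cap A;\ Y,\,J\setminus A\mid N_A)\le\lambda_m\quad\text{for all } J\subseteq V,\ |J|\le2b. \tag{1}$$
Here $\lambda_m=C_1\varepsilon\log^2(1/\varepsilon)\log^2m$, and $C_1$ is a sufficiently large constant depending only on $K$ and $w$.

**Screening procedure.** For $m=2,4,8,\dots$, set all weights to 1 and repeat the following round at most $\lceil m\log p\rceil$ times.

1. Build $\mathcal D(\mu,m)$ and test every leaf by (1).
2. If some leaf is not screened, choose one such leaf $(A,B)$ and double the weight of every feature in $A$.
3. Otherwise stop. Let $\widehat{\mathcal M}$ be the union of all separators $Z$ and all sets $N_A$ in the current tree.

The estimated posterior is $\hat\eta(y\mid x)=\hat Q^{\widehat{\mathcal M}}(y\mid x_{\widehat{\mathcal M}})$. A new observation is assigned to a class that maximizes it.

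**Theorem 2.** *Under the structural assumption, the following statements hold on $\mathcal E$, and hence with probability at least $1-1/(np)$. Here*
$$\rho=C\,s\log^2(2s)\;\varepsilon\log^2(1/\varepsilon).$$

*(i) The procedure selects $|\widehat{\mathcal M}|\le Cs$ features, using $O(np^{3w+3}+ns^2p^{2w+2}\log p)$ arithmetic operations.*

*(ii) For a new observation $X$,*
$$E_X\,\mathrm{KL}\big(P(\cdot\mid X)\,\|\,\hat\eta(\cdot\mid X)\big)\le\rho.$$
*The misclassification rate exceeds the Bayes error based on all $p$ features by at most $\sqrt{2\rho}$.*

*(iii) With $\gamma_j=I(Y;X_j\mid X_{V\setminus\{j\}})$,*
$$\sum_{j\notin\widehat{\mathcal M}}\gamma_j\le(w+1)\rho.$$

Part (iii) gives $S\subseteq\widehat{\mathcal M}$ as soon as $\min_{j\in S}\gamma_j>(w+1)\rho$. The proportion of missed features tends to zero under the weaker condition $\min_{j\in S}\gamma_j\gg\rho/s$. Parts (i) and (ii) require no minimum signal.

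For bounded $s$, we have $\rho\to0$ throughout the range $\log p=o(n)$ considered in [12]. For $s\le n$, we have $\rho\le Cs\log(np)\log^4n/n$. A standard testing argument shows that this rate is optimal up to a power of $\log n$.

**Theorem 3.** *Let $p\ge4s$. For every classification procedure, there is a naive Bayes model with at most $s$ relevant features in which, with probability at least $c$, the misclassification rate exceeds the Bayes error by at least*
$$c\min\Big\{1,\sqrt{s\log(p/s)/n}\Big\}.$$

## 3. COMPARISONS AND EXAMPLES

### 3.1 Competing methods

Feature selection has been combined with tree-augmented naive Bayes by exact optimization [23] and by Bayesian sampling [17]. We know of no ultrahigh dimensional risk bound for those methods.

Finding $S$ is also a neighborhood selection problem for the vertex $Y$. The guarantee of [20] for $L_1$-penalized logistic regression requires eigenvalue and incoherence conditions, and $n\gtrsim s^3\log p$. The methods of [3, 16] do not restrict treewidth, but their sample bounds grow at least exponentially with the total interaction strength at a vertex. Theorem 2 is nearly linear in $s$ and uniform over all interaction strengths.

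The idea that small treewidth can replace a condition number is due to Kelner, Koehler, Meka and Rohatgi [15]. They treat sparse linear regression with a Gaussian design whose graph is known. Here the graph is unknown and may be impossible to recover.

The closest results to Theorem 1 concern Ising trees without external fields [2, 4, 14]. In that setting, [2] learns all pairwise marginals at the optimal rate, returns a tree and tolerates misspecification. Theorem 1 loses logarithmic factors and uses latent variables, but it covers arbitrary potentials and any fixed treewidth, with an error linear in $|T|$. Earlier algorithms for bounded treewidth [6, 19] estimate the entire joint law and use samples of size polynomial in $p$.

Three further ideas are borrowed. Passing from small to large sets in a conditional independence statement comes from [6], where the loss is proportional to $p$. Testing conditional mutual information at a rate near $1/n$ was developed in [1]. Weight doubling comes from [5, 7].

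### 3.2 Examples

**Example 1 (marginal ranking fails).** Code two equally likely classes as 0 and 1. Let $X_1$ be an independent fair bit, and put $X_2=X_1\oplus Y\oplus e$ and $X_3=Y\oplus e'$. The independent noise bits $e$ and $e'$ have means $0.01$ and $0.4$. Let $X_4,\dots,X_p$ be independent noisy copies of $X_3$.

Here $w=1$, $S=\{1,2,3\}$ and the Bayes error is $0.01$. Marginal mutual information ranks $X_1$ and $X_2$ last, and every set omitting either of them has error at least $0.4$. Adding one feature at a time by conditional mutual information also fails, because every gain is zero once $X_3$ is chosen.

**Example 2 (the graph cannot be recovered).** Suppose that, within each class, the features form a Markov chain in an unknown order, with flip probabilities of order $1/n$. Suppose also that the likelihood ratios involve $s$ features. Two adjacent features then agree on the whole sample with probability bounded away from zero, and sparse eigenvalues of the covariance matrix are $O(1/n)$. Theorem 2 applies without change.

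**Example 3 (the role of $w$).** Let $X$ be uniform and let $Y$ be a noisy parity of $w+1$ features. The structural assumption holds with a single clique, and any useful selected set must contain that clique. The known algorithms for this problem take time $p^{\Omega(w)}$ [22]. Removing $w$ from the exponent in Theorem 2 would therefore be a major advance on learning sparse noisy parities.

## 4. CONCLUDING REMARKS

Unknown dependence of bounded treewidth does not change the minimax rate of sparse classification, up to a power of $\log n$. The rate is attained in polynomial time by thresholding conditional mutual informations of bounded order. The size of the feature alphabet enters the proofs only through constants, so the results extend to categorical features with a bounded number of levels.

The contribution is theoretical, and we report no numerical studies. The constants grow very quickly with $w$, and the running time is already of order $np^6$ for trees. It remains open to remove the logarithmic gap between Theorems 2 and 3, and to treat approximate sparsity or class-specific graphs whose union has large treewidth.

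## APPENDIX A. TECHNICAL LEMMAS

Put $\tau=\varepsilon\log(1/\varepsilon)$. We repeatedly use the following consequence of the chain rule:
$$I(A_1;B_1\mid Z,A_2,B_2)\le I(A_1,A_2;B_1,B_2\mid Z). \tag{2}$$

**Lemma 1.** *Let $P',P''$ be laws on a product set with $d$ points.*

*(a) If a law $Q$ gives every point mass at least $r_0>0$, then*
$$\mathrm{KL}(P'\|Q)\le2\,\mathrm{KL}(P''\|Q)+\{4+2\log(1/r_0)\}\,h^2(P',P'').$$

*(b) The conditional mutual information between two disjoint groups of coordinates, given the remaining ones, satisfies*
$$I_{P'}\le2I_{P''}+C_d\{h^2(P',P'')+\varepsilon\}\log(1/\varepsilon).$$

PROOF: Fix $r\in[r_0,1]$, and put $\phi(u)=u^2\log(u^2/r)-u^2+r\ge0$ on $[0,1]$. Then $\phi''\le\Lambda:=4+2\log(1/r_0)$. Also $\phi'(\sqrt r)=0$, and $\phi'(v)$ has the sign of $v-\sqrt r$ for $v>0$. Hence $v-\phi'(v)/\Lambda$ lies between $v$ and $\sqrt r$. Taylor's inequality at that point gives $\phi'(v)^2\le2\Lambda\phi(v)$. Therefore
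$$\phi(u)\le\phi(v)+\phi'(v)(u-v)+\tfrac\Lambda2(u-v)^2\le2\phi(v)+\Lambda(u-v)^2.$$
Take $u^2=P'(x)$, $v^2=P''(x)$ and $r=Q(x)$, and sum over $x$. This proves (a).

Conditional mutual information is the minimum divergence to a conditionally independent law. For $P''$, the minimizer has the form $P''(z)P''(x\mid z)P''(x'\mid z)$. Mix each of its three factors with a uniform law of weight $\varepsilon$. The resulting law $Q$ is conditionally independent, has all masses at least $\varepsilon^3/d$, and satisfies $\mathrm{KL}(P''\|Q)\le I_{P''}+6\varepsilon$. Since $I_{P'}\le\mathrm{KL}(P'\|Q)$, part (a) gives (b). ∎

**Lemma 2.** *Every $T\subseteq V$ has a superset $W$, called a closure of $T$, with $|W|\le2b|T|$ and the following properties.*

*(a) The set $W$ can be ordered so that each $v\in W$ has a set $\mathrm{pa}(v)$ of predecessors separating it in $G$ from its other predecessors. The family $F_v=\{v\}\cup\mathrm{pa}(v)$ has size at most $2b$.*

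*(b) For each $v\notin W$, some $M_v\subseteq W$ of size at most $2b$ meets every path in $G$ from $v$ to $W$.*

PROOF: Root a tree decomposition of $G$. For each element of $T$, mark one node whose bag contains it. Close the marked set under least common ancestors, which leaves at most $2|T|$ marked nodes. Let $W$ be the union of their bags. We use the fact that the nodes whose bags meet a given path of $G$ form a subtree.

List the marked nodes with ancestors first, and list the elements of $W$ as they first appear. Suppose $v$ first appears at $t$, and let $t'$ be the nearest marked proper ancestor of $t$, if there is one. Let $\mathrm{pa}(v)$ consist of the bag of $t'$ and the predecessors of $v$ in the bag of $t$. By closure under least common ancestors, the tree path from $t$ to any earlier marked node passes through $t'$. This proves (a).

If $v\notin W$, the nodes containing $v$ lie in one component of the unmarked nodes. That component is adjacent to at most two marked nodes, one above and one below. The union of their bags serves as $M_v$. ∎

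**Lemma 3.** *For a closure $W$ and any $A,Z\subseteq V$,*
$$I(W\cap A;\,W\setminus A\mid Z,Y)\le\sum_{v\in W}I(F_v\cap A;\,F_v\setminus A\mid Z,Y), \tag{3}$$
$$I(W\cap A;\,Y,W\setminus A\mid Z)\le\sum_{v\in W}I(F_v\cap A;\,Y,F_v\setminus A\mid Z). \tag{4}$$

PROOF: Enlarging a separating set preserves separation. Lemma 2(a) and the Markov property therefore give
$$H(W\mid Z,Y)=\sum_{v\in W}H(v\mid\mathrm{pa}(v),Z,Y).$$
The left side of (4) equals $H(W\cap A\mid Z)+H(W\setminus A\mid Z,Y)-H(W\mid Z,Y)$. Expand the first two entropies by the chain rule. In each term, drop all predecessors except the parents on the same side, which can only increase the entropy. The result is
$$\sum_{v\in W\cap A}I\big(v;\,Y,\mathrm{pa}(v)\setminus A\mid\mathrm{pa}(v)\cap A,Z\big)+\sum_{v\in W\setminus A}I\big(v;\,\mathrm{pa}(v)\cap A\mid\mathrm{pa}(v)\setminus A,Z,Y\big).$$
By (2), each term is at most the corresponding term of (4). The same argument, conditioned on $Y$ throughout, proves (3). ∎

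## APPENDIX B. PROPERTIES OF THE SPLITTING

Throughout Appendices B–D we work on $\mathcal E$.

**Lemma 4.** *The construction of $\mathcal D(\mu,m)$ does not abort. The tree has depth at most $C\log m$ and at most $Cm$ clusters. Every cluster satisfies $A\cap B=\emptyset$ and $|B|\le6b$. For every split $(L,Z,R)$ and every $T\subseteq V$,*
$$I(T\cap L;\,T\cap R\mid Z,Y)\le C|T|\tau. \tag{5}$$

PROOF: Suppose that $J\subseteq V\setminus Z$ has size at most $2b$ and meets two components of $G-Z$. Then $J$ has a bipartition that is conditionally independent under $P$ given $(X_Z,Y)$. Its empirical conditional mutual information is at most $\mathrm{KL}(\hat P_{Y,J\cup Z}\|P_{Y,J\cup Z})\le\varepsilon$, so $J$ is not linked. Thus every block lies within a component of $G-Z$.

For any weights $\nu$, some bag $Z$ leaves only components of weight at most $\nu(V)/2$ [9, Chapter 7]. Hence step 2 succeeds. The set it actually finds need not be a bag, and we do not assume that it is.

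The relation $A\cap B=\emptyset$ is preserved by step 4. By induction, $|B|\le5b$ at even depths and $|B|\le6b$ at odd depths, because $\frac23\cdot6b+b=5b$.

The weight $\mu(A)$ falls by a factor of at least $3/2$ every two levels, which bounds the depth. The clusters at even depths with $\mu(A)/\mu(V)\in((2/3)^{i+1},(2/3)^i]$ are disjoint, so there are at most $(3/2)^{i+1}$ of them. Summing over $i$ with $(2/3)^i>1/m$ gives $O(m)$ split clusters at even depths. Every cluster other than the root is a child or grandchild of one of these.

To prove (5), put $g(J)=\hat I(J\cap L;J\cap R\mid Z,Y)$ for nonempty $J\subseteq V\setminus Z$ with $|J|\le2b$. If $J$ lies on one side, then $g(J)=0$. Otherwise $J$ is not linked, so it has a bipartition with $\hat I(J_1;J_2\mid Z,Y)\le\varepsilon$. Subadditivity of entropy gives
$$g(J)\le g(J_1)+g(J_2)+\varepsilon.$$
By induction, $g(J)\le(|J|-1)\varepsilon$. Lemma 1(b) bounds the population version of $g(J)$ by $C\tau$. Now apply (3) with $A=L$ to a closure of $T$. ∎

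**Lemma 5.** *For every cluster $(A,B)$ of $\mathcal D(\mu,m)$ and every $T$ with $|T|\le q$,*
$$I(T\cap A;\,T\setminus A\mid B,Y)\le\delta_m:=C\tau\log^2m.$$

PROOF: For $T$ of any size, denote the left side by $\Delta_{A,B}(T)$. It is zero at the root. Consider the child $A'=A\cap L$, $B'=(B\cap L)\cup Z$; the other child is symmetric. Put
$$T_1=T\cap A',\qquad T_2=(T\cup B)\cap R,\qquad T_3=(T\cap L)\setminus A.$$
Since $T\setminus A'\subseteq T_2\cup T_3\cup Z$,
$$\Delta_{A',B'}(T)\le I(T_1;T_2\mid B',Y)+I(T_1;T_3\mid B',T_2,Y).$$
By (2) and (5), the first term is at most $C(|T|+6b)\tau$. In the second term, $B'\cup T_2$ contains $B$, and its other elements belong to $T\cup Z$. By (2), this term is at most $\Delta_{A,B}(T\cup Z)$.

Each step towards the root adds at most $b$ elements to $T$. At depth $t$ we therefore obtain $\Delta_{A,B}(T)\le Ct(|T|+bt+6b)\tau$. Finally, $t\le C\log m$. ∎

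## APPENDIX C. PROOF OF THEOREM 1

For a cluster $(A,B)$, compare the true conditional law of $X_{T\cap A}$ given $(X_B,Y)$ with the law generated by its subtree from the same boundary values. Let $\kappa(A,B)$ be the divergence from the first to the second, averaged under $P$. It vanishes when $T\cap A=\emptyset$, and in particular at every leaf.

Suppose that $T\cap A\ne\emptyset$. Let the children be $(A_1,B_1)$ and $(A_2,B_2)$, and put $T_i=T\cap A_i$. Append the true $X_Z$ to the first law, and the values on $Z$ at this cluster to the second. This can only increase the divergence. The chain rule then gives
$$\kappa(A,B)\le\mathrm{KL}(P_{Y,B\cup Z}\|\tilde P_{Y,B\cup Z})+\Gamma+\kappa(A_1,B_1)+\kappa(A_2,B_2),$$
where
$$\begin{aligned}\Gamma&=H(T_1\mid B_1,Y)+H(T_2\mid B_2,Y)-H(T_1,T_2\mid B,Z,Y)\\&=I(T_1,B\cap L;\ T_2,B\cap R\mid Z,Y)-I(B\cap L;\,B\cap R\mid Z,Y).\end{aligned}$$

Since $\mathrm{KL}(\hat P\|\tilde P)\le2\varepsilon$ for each smoothed table, Lemma 1(a) bounds the first term by $C\tau$. By (5), $\Gamma\le C(|T\cap A|+6b)\tau$. Thus this cluster contributes at most $C|T\cap A|\tau$ to the recursion.

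The sets $A$ at any one depth are disjoint, and there are at most $C\log(2|U|)$ depths. Hence $\kappa(V,\emptyset)\le C|T|\tau\log(2|U|)$. Adding $\mathrm{KL}(P_Y\|\tilde P_Y)\le C\tau$ proves the inequality.

There are $O(|U|)$ clusters, each involving at most $7b$ features. Summing from the leaves upward evaluates any marginal probability in $O(|U|)$ operations. ∎

## APPENDIX D. PROOF OF THEOREM 2

Fix a closure $\bar S$ of $S$, so that $|\bar S|\le2bs$. Since $|B|\le6b$, every leaf has $|N_A|\le q-2b$.

**Step 1. A leaf with $A\cap\bar S=\emptyset$ is screened.**

Write $N=N_A$. Fix $J$ with $|J|\le2b$, and list $J\cap A=\{v_1,\dots,v_r\}$. Let $a_{zk}$ be the law of $X_{J\cap A}$ given $X_B=z$ and $Y=k$, chosen arbitrarily if that event is null. Let $\omega^*_{zkl}$ be the minimum of $\omega_{zkl}(M)$ over $M\subseteq V\setminus A$ with $|M|\le2b$. We first show that
$$\omega^*_{zkl}\,h^2(a_{zk},a_{zl})\le32b^2\delta_m. \tag{6}$$

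Fix $z,k,l$. Put $J_i=\{v_1,\dots,v_i\}$, and let $d_i$ be the Hellinger distance between the $J_i$-marginals of $a_{zk}$ and $a_{zl}$, with $d_0=0$. Take $M=M_{v_i}\subseteq\bar S$ from Lemma 2(b). This set is disjoint from $A$ and separates $v_i$ from $Y$ in $G^+$.

Consider a value $x$ of $X_M$ that has positive probability jointly with $z$ in both classes. For $y\in\{k,l\}$, let $c_y$ be the law of $X_{J_i}$ given $(Y,X_B,X_M)=(y,z,x)$. Let $e_y(x)$ be its Hellinger distance from the $J_i$-marginal of $a_{zy}$.

By the Markov property, $c_k$ and $c_l$ share the conditional law of $X_{v_i}$ given $X_{J_{i-1}}$. Their distance therefore equals the distance between their $J_{i-1}$-marginals. Two applications of the triangle inequality give
$$0\le d_i-d_{i-1}\le2e_k(x)+2e_l(x).$$
Square this, multiply by $\min_{y\in\{k,l\}}P(y,z,x)$ and sum over $x$. Since $h^2\le\mathrm{KL}$, Lemma 5 yields
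$$\omega_{zkl}(M)(d_i-d_{i-1})^2\le8\,I(J_i;M\mid B,Y)\le8\delta_m.$$
Replace $\omega_{zkl}(M)$ by $\omega^*_{zkl}$ and sum the square roots over $i\le r\le2b$. This proves (6).

Next, the inequality $u\le2v+2(\sqrt u-\sqrt v)^2$ shows that, for $|M|\le2b$, each of the empirical and true overlaps is at most twice the other plus $2\varepsilon$. Overlap cannot increase when $M$ is enlarged. Hence
$$\omega_{zkl}(N)\le\omega_{zkl}(\hat M_{zkl})\le4\omega^*_{zkl}+6\varepsilon. \tag{7}$$

Let $k^*=k^*(x_N)$ be a most probable class given $x_N$, and write $z=x_B$. Define two laws for $(Y,X_{N\cup J})$ by
$$P'=P(y,x_{N\cup(J\setminus A)})\,a_{zy}(x_{J\cap A}),\qquad P''=P(y,x_{N\cup(J\setminus A)})\,a_{zk^*}(x_{J\cap A}).$$
Lemma 5 gives
$$h^2(P_{Y,N\cup J},P')\le I(J\cap A;\,N,J\setminus A\mid B,Y)\le\delta_m.$$
Since $P(y,x_N)\le P(k^*,x_N)$, inequalities (6) and (7) give
$$h^2(P',P'')=\sum_{y,x_N}P(y,x_N)\,h^2(a_{zy},a_{zk^*})\le\sum_{z,\ k<l}\omega_{zkl}(N)\,h^2(a_{zk},a_{zl})\le C\delta_m.$$
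Consequently $h^2(\hat P_{Y,N\cup J},P'')\le C\delta_m$.

Under $P''$, the vector $X_{J\cap A}$ is independent of $(Y,X_{J\setminus A})$ given $X_N$. By Lemma 1(b), the left side of (1) is at most $C\delta_m\log(1/\varepsilon)$. This constant does not depend on $C_1$, so the leaf is screened when $C_1$ is large enough.

**Step 2. The procedure stops with $m<16bs$.**

Suppose that $m\ge8bs$ and that $t\ge1$ rounds have ended in a doubling. Each doubled leaf has at most a fraction $1/m$ of the total weight, so $\mu(V)\le pe^{t/m}$. By Step 1, each doubled leaf meets $\bar S$. Some element of $\bar S$ has therefore been doubled at least $t/(2bs)\ge4t/m$ times. Thus
$$16^{t/m}\le pe^{t/m},$$
which forces $t<m\log p$. Hence the procedure stops no later than the first $m\ge8bs$. By Lemma 4, $|\widehat{\mathcal M}|\le Cm\le Cs$.

The blocks of all sets $Z$ are computed once, in $O(np^{3b})$ operations. There are $O(s\log p)$ rounds in total. Each has $O(s)$ splits costing $O(p^{b+1})$ each, and $O(s)$ leaf tests costing $O(np^{2b})$ each. Fitting the final model costs no more than one round, up to a constant. This proves (i).

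**Step 3. The discarded features carry little information.**

Write $U=\widehat{\mathcal M}$, and let $W$ be a closure of $S\cup U$, so that $|W|\le Cs$. The final leaves $A_1,A_2,\dots$ are disjoint and cover $V\setminus U$, and each $N_{A_i}$ is contained in $U$. Since $S\subseteq W$, the chain rule and (2) give
$$\begin{aligned}I(Y;V\mid U)=I(Y;W\mid U)&=\sum_iI\Big(Y;\,W\cap A_i\ \Big|\ U,\ W\cap\bigcup_{i'<i}A_{i'}\Big)\\&\le\sum_iI(W\cap A_i;\ Y,W\setminus A_i\mid N_{A_i}).\end{aligned}$$
By (4), this is at most
$$\sum_{v\in W}\sum_iI(F_v\cap A_i;\ Y,F_v\setminus A_i\mid N_{A_i}).$$
Every leaf is screened, so Lemma 1(b) bounds each term by $C\lambda_m$. A term vanishes unless $F_v$ meets $A_i$, and each $F_v$ meets at most $2b$ leaves. Therefore
$$I(Y;V\mid U)\le Cs\lambda_m. \tag{8}$$

**Step 4. Conclusion.**

We have
$$E_X\,\mathrm{KL}\big(P(\cdot\mid X)\|\hat\eta(\cdot\mid X)\big)=I(Y;V\mid U)+E_X\,\mathrm{KL}\big(P(\cdot\mid X_U)\|\hat Q^U(\cdot\mid X_U)\big).$$
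The last term is at most $\mathrm{KL}(P_{Y,U}\|\hat Q^U)\le Cs\log(2s)\tau$, by Theorem 1 (or Lemma 1(a) if $U$ is empty). Together with (8) and $m<16bs$, this bounds the sum by $\rho$. The excess misclassification rate is at most $E_X\|P(\cdot\mid X)-\hat\eta(\cdot\mid X)\|_1$, which is at most $\sqrt{2\rho}$ by Pinsker's inequality. This proves (ii).

A graph of treewidth at most $w$ has a proper coloring with $w+1$ colors. Let $D$ be the set of discarded features of one color. These features are independent given $Y$ and $X_{V\setminus D}$. Writing $D_{<j}$ for the elements of $D$ smaller than $j$, we obtain, for $j\in D$,
$$\gamma_j=H(j\mid V\setminus\{j\})-H(j\mid V\setminus D,Y)\le I(Y;j\mid V\setminus D,D_{<j}).$$
Summing gives $\sum_{j\in D}\gamma_j\le I(Y;D\mid V\setminus D)\le I(Y;V\mid U)\le\rho$. Summing over the colors proves (iii). ∎

## APPENDIX E. PROOF OF THEOREM 3

Give classes 1 and 2 probability $1/2$ each, and put $\xi_j=2X_j-1$. For $|S|=s$, let $P_S$ be the naive Bayes model in which $\xi_j$ has means $a$ and $-a$ in the two classes if $j\in S$, and mean 0 otherwise. Take $a^2=c_0\min\{\log(p/s)/n,\,1/s\}$, with $c_0$ small.

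By [18, Lemma 4.10], there is a family of such sets with $|S\setminus S'|\ge s/4$ for distinct members and with log-cardinality at least $cs\log(p/s)$. The divergence between any two of the corresponding $n$-sample laws is at most $Cnsa^2$. For small $c_0$, Birgé's form of Fano's inequality [18] shows that every estimator of $S$ errs with probability at least $c$ under some member.

It remains to show that no classifier is accurate under two members. Put $\Sigma_S=\sum_{j\in S}\xi_j$. Then
$$2^p\{P_S(1,x)-P_S(2,x)\}=(1-a^2)^{s/2}\sinh(\Sigma_S\operatorname{artanh}a).$$
This quantity has the sign of $\Sigma_S$ and absolute value at least $a|\Sigma_S|/2$. Hence the excess risks of any classifier under $P_S$ and $P_{S'}$ sum to at least
$$\tfrac12a\sqrt s\ \Pr\big(\Sigma_S\ge\sqrt s,\ \Sigma_{S'}\le-\sqrt s\big),$$
where the $\xi_j$ are now independent uniform signs.

Suppose that $s$ exceeds a sufficiently large absolute constant. The sum over $S\cap S'$ has absolute value at most $2\sqrt s$ with probability at least $3/4$. Independently, by the central limit theorem, the sums over $S\setminus S'$ and $S'\setminus S$ are respectively above $3\sqrt s$ and below $-3\sqrt s$ with probability at least $c$. The two excess risks therefore sum to at least $ca\sqrt s$. A classifier with less than half this excess risk would identify $S$, which proves the theorem for such $s$.

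For smaller $s$, use the same construction with singletons. The displayed probability is then $1/4$, and the bound changes only by a constant factor. ∎
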